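# Limits on evader strategies obtained by decomposition in pursuit evasion games with many pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition replaces a game with many pursuers by games with few, and then builds feedback strategies from their solutions. We show that the second step can fail by an unbounded factor at states where the first is exact. The setting is simple motion in $\mathbb R^n$, with $m$ pursuers of speed $1$, an evader of speed $\mu<1$, and finely sampled evader strategies. Call a strategy $k$-local if each velocity it selects lies in the span of at most $k$ lines of sight, however these are chosen. If $k<\min(m,n)$, every such strategy is defeated in a time bounded independently of $\mu$. We exhibit an open set of states on which the value is the lower envelope of the one-pursuer values. There, the best $k$-local strategy secures a fraction of the value of order $\min\{1,(1-\mu)\sqrt k\}$ when $\min(m,n)\ge2k$, and asymptotically all of it when $k\ge\min(m,n)$. For $n\ge2$ and $m\ge3$, a bound independent of $\mu$ also holds for every deterministic strategy that mixes the one-pursuer feedbacks with nonnegative weights computed from the one-pursuer values. This last bound fails for $m=2$.

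## I. Introduction

Pursuit by several agents is a classical topic of differential games, studied by Isaacs [1] and Pshenichnyi [2] among many others. Its state dimension grows with the number of pursuers, which soon puts the Hamilton-Jacobi-Isaacs equation out of reach. Festa and Vinter [3] proposed to solve one small game for each pursuer, take the lower envelope of the values, and derive the strategies from that envelope. They gave a condition (C) under which the envelope is the value. In [4] they refined the condition and gave an example, with two pursuers on a line, in which the envelope is not the value.

Related constructions are common. Zhao and Ji [5] show that subgames with at most $n$ pursuers determine the value of a reach-avoid game in $\mathbb R^n$, when the target is convex, there are no obstacles, and no pursuer is slower than the evader. Casini and Garulli [6] build pursuit strategies from two-pursuer subgames. Collision avoidance schemes select the most critical neighbour and apply a pairwise control, and they are known to fail at "leaky corners", where the pairwise values overstate safety [7]. Evaders driven by a sum of repulsions serve as benchmarks in robotics [8].

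The failures described in [4] and [7] occur at states where the decomposed value is wrong. We ask what the evader can secure from a state where it is right, and whether a better selection rule, larger subgames, or a smoother envelope would help. We know of no earlier bounds that cover all strategies of these kinds.

For simple motions we prove the following, with times measured in units of the initial distance and with fine sampling.

- An evader that reacts to $k<\min(m,n)$ pursuers at a time is captured in a time independent of $\mu$, although the value can have order $1/(1-\mu)$. When $\min(m,n)\ge2k$ this time is $O(\sqrt k)$ (Theorem 3.1).
- Both the threshold $\min(m,n)$ and the order $\sqrt k$ are sharp (Theorem 3.3). On the open set of Lemma 2.1, the number of pursuers to which the evader must react in order to secure a fixed small fraction of the value has order $\min\{m,n,(1-\mu)^{-2}\}$ (Corollary 3.4).
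- If $n\ge2$, three pursuers defeat every deterministic monotone mixing of the one-pursuer values in bounded time. Two pursuers do not (Section IV).

The main construction is a rotating formation in which every pursuer that the evader ignores advances along a fixed curve ending in capture. We borrow sampled strategies from Krasovskii and Subbotin [9], the classical parallel pursuit manoeuvre used in [2], and Maurey's averaging argument [10]. Constants have not been optimized.

## II. The game and the strategies obtained from subgames

Let $y_i\in\mathbb R^n$ be the position of the evader relative to pursuer $i$. The dynamics are

$$y_i'=b-a_i,\qquad |a_i|\le1,\quad |b|\le\mu<1,\qquad y_i(0)=x_i,\qquad i=1,\dots,m. \tag{1}$$

This is the model of [3] with constant coefficients and no drift. Capture occurs when $\min_i|y_i|\le r$, for a given $r\ge0$. Write

$$\varepsilon=1-\mu,\qquad D(x)=\max_i|x_i|,\qquad d(x)=\operatorname{dist}\big(0,\operatorname{conv}\{x_1,\dots,x_m\}\big).$$

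Let $u(x)$ be the value of the capture time. We omit the increasing transformation applied in [3], which does not affect strategies. Against pursuer $i$ alone the value is $u_i(x)=(|x_i|-r)/\varepsilon$, and the optimal feedback is $b=\mu y_i/|y_i|$. The feedback derived from $\min_iu_i$ therefore flees from a nearest pursuer.

**Lemma 2.1.** *On the nonempty open set*

$$\mathcal O=\{x:\ |x_1|>2r,\ \ D(x)<2|x_1|,\ \ x_1\cdot(x_i-x_1)>0\text{ for }i\ne1\}$$

*we have $d(x)=|x_1|$ and $u(x)=\min_iu_i(x)=(|x_1|-r)/\varepsilon$.*

*Proof.* Put $v=x_1/|x_1|$. Then $v\cdot x_i\ge|x_1|$ for all $i$, so $d(x)=|x_1|$. The constant control $b=\mu v$ keeps $v\cdot y_i(t)\ge|x_1|-\varepsilon t$, so $u\ge u_1$. Pure pursuit gives $u\le u_i$ for each $i$. $\square$

On $\mathcal O$ the nearest pursuer is unique, so the inequality in condition (C) holds trivially there. The pursuers can, however, leave $\mathcal O$.

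**Example 1.** This illustration is not used in the proofs. Take $n=2$ and $r=0$, and let two pursuers start together at distance $1$, so that $u=1/\varepsilon$. They move symmetrically about the initial line of sight. Let $\ell$ be their distance from the evader, and $\theta$ the angle between $y_i$ and that line. An evader fleeing from the nearer pursuer slides along the line, in Filippov's sense, at speed $\mu\cos\theta$. If each pursuer heads $60^\circ$ outward from its own line of sight, then

$$\ell'=\mu\cos^2\theta-\tfrac12\le\tfrac\mu2\cos2\theta,\qquad \ell\theta'=\tfrac12(\sqrt3-\mu\sin2\theta).$$

Hence $\ell\le(1-\mu\sin2\theta/\sqrt3)^{-1/2}$. The angle reaches $\pi/2$, with $\ell\le1$, by time

$$\frac2{\sqrt3}\int_0^{\pi/2}\Big(1-\frac{\sin2\theta}{\sqrt3}\Big)^{-3/2}d\theta\le\frac2{\sqrt3}\int_0^{\pi/2}(1+2.65\sin2\theta)\,d\theta<5.$$

The pursuers then head for each other and capture before time $6$, whatever $\mu$ is. For $\mu=0.9$, the speed in Test 1 of [3], the value is $10$.

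To treat arbitrary rules, including discontinuous ones, we use *sampled strategies*. At each time $j\Delta$ the evader chooses $b$ as a function of the history of play, and holds it until $(j+1)\Delta$. Let $t_x(\sigma)$ be the time that such a strategy $\sigma$ guarantees, that is, the infimum of the capture time over all measurable pursuer controls. In constructing these controls we may use the current value of $b$, since $\sigma$ determines it.

A sampled strategy is **$k$-local** if, at each sampling time, $b\in\operatorname{span}\{y_i:i\in S\}$ for some $S$ with $|S|\le k$. The set $S$ and the coefficients may depend on the whole history.

Every rule for switching among the one-pursuer feedbacks is $1$-local. More generally, consider a feedback for the subgame with pursuers $S$ that commutes with orthogonal maps of $\mathbb R^n$. Reflection in $\operatorname{span}\{y_i:i\in S\}$ fixes the state of the subgame, so the feedback lies in that span. The same argument applies to the gradient of the subgame value with respect to the evader's position, wherever it exists. Any rule for switching among such feedbacks, with $|S|\le k$, is thus $k$-local.

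A sampled strategy is **value-weighted** if $b$ is a nonnegative multiple of $\sum_iw_iy_i$. Here the weights satisfy $w_i\ge0$ and $\sum_iw_i=1$, and they depend only on the time and on the past and present values of $u_1(y),\dots,u_m(y)$. The speed may depend on the whole history, and so may the direction when the sum vanishes. This class contains the gradient feedback of every smooth $F(t,u_1,\dots,u_m)$ whose partial derivatives in the $u_i$ are nonnegative and not all zero.

Both definitions concern feedback. The constant control in Lemma 2.1 is optimal on $\mathcal O$, but it is in general of neither kind.

We describe the pursuers' motion by prescribing $y_i'$, which is admissible when $|b-y_i'|\le1$. Any $y_i'$ with $|y_i'|\le\varepsilon$ is admissible. Larger relative velocities are supplied by the next lemma.

**Lemma 2.2.** *Let $b=|b|b_0$, where $|b|\le\mu$ and $|b_0|=1$. Let $\hat b$ be a unit vector with $|\hat b-b_0|\le\varepsilon/2$. If $|z|\le\frac12$ and $|z|^2\le2z\cdot\hat b$, then $|b-z|\le1$.*

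*Proof.* We have $|\hat b-z|\le1$. Therefore

$$|b-z|\le|b|\,|\hat b-z|+(1-|b|)|z|+\tfrac\varepsilon2\le\tfrac{1+|b|}2+\tfrac\varepsilon2\le1.\qquad\square$$

A *cluster of size $\ell$* is a state with $y_1=\dots=y_m$ and $|y_1|=\ell$. From any state $y$, the pursuers can form a cluster of size at most $D(y)$ in time $D(y)$, by running to the evader's present position and waiting there. We call this *gathering*.

## III. The limit of decomposition into $k$-pursuer games

**Theorem 3.1.** *Let $1\le k<M\le\min(m,n)$. Every $k$-local strategy $\sigma$ with step $\Delta\le\varepsilon^2D(x)/6$ satisfies*

$$t_x(\sigma)\le250\,\frac{M^2}{(M-k)^{3/2}}\,D(x).$$

*In particular, $t_x(\sigma)\le1000\sqrt k\,D(x)$ if $\min(m,n)\ge2k$.*

**Remark 3.2.** The bound holds for every $r\ge0$, including point capture. The pursuers constructed below use only the state, their own internal variables and the current $b$. They need not know $\sigma$, so randomization does not help the evader.

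*Proof.* Write $D=D(x)$ and $q=M-k$, and set

$$\kappa=\frac{q^{3/4}}{11M},\qquad \alpha=\frac{\kappa}{2\sqrt q},\qquad \nu=\frac{\kappa}{7q^{1/4}},\qquad L=\frac\pi{2\nu}.$$

Since $7\pi/2<11$, we have $ML/q\le\kappa^{-2}$.

*Step 1: the formation.* For $0\le\tau\le L$ define

$$\xi(\tau)=\cos^4\nu\tau,\qquad \rho(\tau)=-\dot\xi(\tau)/\alpha=(4\nu/\alpha)\cos^3\nu\tau\,\sin\nu\tau .$$

This curve runs from $(1,0)$ to $(0,0)$, with $\rho>0$ in between. From $\ddot\xi=-4\nu^2\cos^2\nu\tau\,(\cos^2\nu\tau-3\sin^2\nu\tau)$ we obtain

$$\rho\le\tfrac47q^{1/4}\sqrt\xi,\qquad |\dot\rho|\le\frac{12\nu^2}{\alpha}\sqrt\xi\le\tfrac\kappa2\sqrt\xi. \tag{2}$$

Give each pursuer $i\le M$ a clock $\tau_i\in(0,L)$. In an auxiliary space with orthonormal basis $e_0,\dots,e_M$, put

$$\zeta_i=\xi(\tau_i)e_0+\rho(\tau_i)e_i .$$

Let $N$ and $Y$ be the matrices with columns $\zeta_i$ and $y_i$, for $i\le M$. The matrix $N$ has rank $M$. The pursuers will maintain

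$$Y^TY=\Lambda^2N^TN \tag{3}$$

for some scale $\Lambda(t)>0$. When (3) holds, the matrix

$$Q=\Lambda^{-1}Y(N^TN)^{-1}N^T$$

is an isometry on the range of $N$, vanishes on its orthogonal complement, and sends $\zeta_i$ to $y_i/\Lambda$.

*Step 2: entering the formation.* The pursuers gather into a cluster of size $\ell\le D$. If $\ell\le\varepsilon D$, they capture within a further time $D$. Assume then that $\ell>\varepsilon D$.

Set all clocks equal to a small $\tau_0>0$. Since $n\ge M$, the range of $N$ embeds isometrically in $\mathbb R^n$, with the mean of the $\zeta_i$ sent to a positive multiple of the common vector $y_1$. As $\tau_0\to0$, the images of all the $\ell\zeta_i$ tend to $y_1$. Choose $\tau_0$ so that they lie within $\varepsilon D$ of $y_1$.

The pursuers move the $y_i$ to these images at relative speed $\varepsilon$, and hold them there until the next sampling time. Thus (3) holds with $\Lambda=\ell$ at a sampling time no later than $3D$. Any pursuers with index above $M$ stay with pursuer $1$ and are identified with it.

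*Step 3: one sampling interval.* Choose $S\subset\{1,\dots,M\}$ with $|S|=k$ and $b\in\operatorname{span}\{y_i:i\in S\}$. Let $J$ be its complement, so that $|J|=q$. Write $b=|b|b_0$, with $b_0$ a unit vector in this span. Let $\beta\in\operatorname{span}\{\zeta_i:i\in S\}$ be the unit vector with $Q\beta=b_0$ at the start of the interval. The following quantities are held fixed during the interval:

$$\gamma=\beta\cdot e_0,\qquad f=\sum_{j\in J}e_j,\qquad \Omega=\alpha(e_0f^T-fe_0^T)+\kappa^2(\beta e_0^T-e_0\beta^T).$$

Prescribe

$$\tau_i'=\frac{\mathbf 1_J(i)}{\Lambda},\qquad \Lambda'=\kappa^2\gamma,\qquad y_i'=QV_i,\qquad V_i=\Lambda\zeta_i'+(\kappa^2\gamma I+\Omega)\zeta_i . \tag{4}$$

Thus only the clocks of the ignored pursuers run.

Let $V$ be the matrix with columns $V_i$. Then (4) is the linear equation $Y'=YK$, where $K=\Lambda^{-1}(N^TN)^{-1}N^TV$. Hence $Y^TY$ solves $G'=K^TG+GK$. The matrix $G=\Lambda^2N^TN$ solves the same equation, because $\Omega$ is skew and so

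$$K^TG+GK=\Lambda(V^TN+N^TV)=\Lambda^2(N^TN)'+2\Lambda\Lambda'N^TN .$$

By uniqueness, (3) persists while all clocks are below $L$.

*Step 4: duration.* Let $s=\int dt/\Lambda$, measured from the end of Step 2. The sum of the clocks increases by $qs$. Some clock therefore reaches $L$ before $s=ML/q\le\kappa^{-2}$. Since $|d\log\Lambda/ds|\le\kappa^2$, until then we have $\Lambda\ge\ell/3$, and the elapsed time is at most

$$\int_0^{\kappa^{-2}}\ell\exp(\kappa^2s)\,ds\le2\ell\kappa^{-2}\le242\,M^2q^{-3/2}D .$$

As $\tau_i\to L$, we have $|y_i|=\Lambda|\zeta_i|\to0$, so capture occurs. Adding $3D$ gives the stated bound.

*Step 5: admissibility.* Since $\dot\xi=-\alpha\rho$, the definition of $V_i$ simplifies to

$$V_i=\mathbf 1_J(i)\,\dot\rho(\tau_i)e_i-\alpha\xi(\tau_i)f+\kappa^2(\gamma I+\beta e_0^T-e_0\beta^T)\zeta_i . \tag{5}$$

The vector $\beta$ is orthogonal to $e_j$ for every $j\in J$. This is where locality is used. The first two terms of (5) are therefore orthogonal to $\beta$, and the third gives

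$$\beta\cdot V_i=\kappa^2\xi(\tau_i).$$

The skew matrix $\beta e_0^T-e_0\beta^T$ has norm $\sqrt{1-\gamma^2}$, so the matrix in parentheses in (5) has norm at most $1$. Also $\kappa(1+\frac47q^{1/4})\le q/(7M)\le\frac17$. Using (2) and $\xi\le\sqrt\xi$, we find

$$|V_i|\le\Big(\frac\kappa2+\frac\kappa2+\frac\kappa7\Big)\sqrt{\xi(\tau_i)} .$$

It follows that $|V_i|\le\frac12$ and $|V_i|^2\le2\beta\cdot V_i$.

Put $\hat b(t)=Q(t)\beta$. The clocks in $S$ are stopped, so $\beta=\sum_{i\in S}c_i\zeta_i$ with constant coefficients. Hence $\hat b=\Lambda^{-1}\sum_{i\in S}c_iy_i$ is a unit vector, and (4) gives $\hat b'=\Lambda^{-1}Q\Omega\beta$. As $\|\Omega\|\le1$,

$$|\hat b-b_0|\le\frac{3\Delta}{\varepsilon D}\le\frac\varepsilon2 .$$

Finally, $|y_i'|\le|V_i|$ and $y_i'\cdot\hat b=V_i\cdot\beta$. Lemma 2.2 shows that (4) is admissible. Taking $M=2k$ gives the last assertion of the theorem. $\square$

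We now show that neither the order $\sqrt k$ nor the restriction on $k$ can be improved.

**Theorem 3.3.** *Let $m,n,k\ge1$.*

*(a) Suppose $D(x)\le2d(x)$ and $r<d(x)/2$. For every sufficiently small $\Delta$ there is a $k$-local strategy with*

$$t_x(\sigma)\ge\tfrac1{48}\min\{\sqrt k,\,1/\varepsilon\}\,d(x).$$

*(b) Suppose $k\ge\min(m,n)$ and $T<(d(x)-r)/\varepsilon$. For every sufficiently small $\Delta$ there is a $k$-local strategy with $t_x(\sigma)\ge T$.*

*Proof.* Let $\varphi$ range over probability vectors on $\{1,\dots,m\}$, and write

$$h=\Big|\sum_i\varphi_iy_i\Big|,\qquad s=\sum_i\varphi_i|y_i|^2 .$$

For an affine function $\lambda(t)\ge0$ define

$$\Psi(t,y)=\min_\varphi\,\big(h-\lambda(t)s\big).$$

Then $\Psi\le d(y)\le\min_i|y_i|$.

Where $\Psi>0$, the unit vector $v=h^{-1}\sum_i\varphi_iy_i$ is the same for all minimizers $\varphi$. Indeed, if two minimizers gave different directions, their midpoint would do strictly better, because $s$ is linear in $\varphi$. The set of minimizers has closed graph, so $v(t,y)$ is continuous where $\Psi>0$.

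Along a trajectory, $\Psi$ is Lipschitz. At almost every time with $\Psi>0$, its derivative equals that of $h-\lambda s$ with $\varphi$ frozen at a minimizer. Thus

$$\Psi'=\sum_i\varphi_i(v-2\lambda y_i)\cdot(b-a_i)-\lambda's .$$

Suppose $2\lambda h\le\frac12$. By the Cauchy-Schwarz inequality,

$$\sum_i\varphi_i|v-2\lambda y_i|\le\sqrt{(1-2\lambda h)^2+4\lambda^2(s-h^2)}\le1-2\lambda h+4\lambda^2s .$$

Since $\sum_i\varphi_i(v-2\lambda y_i)=(1-2\lambda h)v$, we conclude that

$$\Psi'\ge-(1-v\cdot b)-(4\lambda^2+\lambda')s . \tag{6}$$

(a) Rescale so that $d(x)=1$, and put

$$\lambda(t)=\frac1{16\sqrt k}-\frac{3t}k,\qquad t^*=\min\Big\{\frac{\sqrt k}{48},\frac1{8\varepsilon}\Big\}.$$

On $[0,t^*]$ we have $\lambda\ge0$ and $h\le2+2t^*$, and hence $2\lambda h\le\frac12$. Also $\Psi(0,x)\ge\frac34$.

Consider the finitely many averages $z=(y_{i_1}+\dots+y_{i_k})/k$, with repetitions allowed. They are nonzero where $\Psi>0$. Let $g(t,y)$ be the largest value of $v\cdot z/|z|$. At each sampling time the evader takes $b=\mu z/|z|$ for a maximizing $z$, or $b=0$ if $\Psi\le0$ or $t>t^*$. This strategy is $k$-local.

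To estimate $g$, follow Maurey [10] and draw $i_1,\dots,i_k$ independently from a minimizer $\varphi$. Then $\mathbb E\,v\cdot z=h$ and $\mathbb E|z|^2\le h^2+s/k$. Since $v\cdot z\le g|z|$ for every outcome,

$$g\ge\frac h{\sqrt{h^2+s/k}}\ge1-\frac s{2kh^2}.$$

The functions $v$ and $g$ are uniformly continuous on the compact set where $0\le t\le t^*$, $D(y)\le2+2t^*$ and $\Psi\ge\frac12$. For small $\Delta$, therefore, $v\cdot b\ge\mu g-\varepsilon/2$ for as long as the trajectory stays in this set. There $h\ge\frac12$, and (6) gives

$$\Psi'\ge-\tfrac32\varepsilon+\Big(\frac3k-\frac2k-4\lambda^2\Big)s\ge-\tfrac32\varepsilon .$$

Hence $\Psi\ge\frac34-\frac3{16}>\frac12>r$ throughout $[0,t^*]$, and there is no capture.

(b) Take $\lambda=0$. Then $\Psi=d(y)$, and $v$ is the direction of the point of $\operatorname{conv}\{y_i\}$ nearest to the origin. Inequality (6) becomes

$$d(y)'\ge v\cdot b-1 . \tag{7}$$

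The nearest point lies in a supporting hyperplane. By Carathéodory's theorem it is a convex combination of at most $\min(m,n)$ of the $y_i$. The sampled strategy $b=\mu v$ is therefore $k$-local.

Fix $\delta>r$ with $T<(d(x)-\delta)/\varepsilon$. By uniform continuity of $v$ on bounded subsets of $\{d\ge\delta\}$, (7) gives $d(y)'\ge-\varepsilon-o(1)$ there as $\Delta\to0$. For small $\Delta$, it follows that $d(y)>\delta$ on $[0,T]$. $\square$

For $x\in\mathcal O$, define the fraction of the value that $k$-local strategies can secure by

$$R_k(x)=\liminf_{\Delta\to0}\ \sup\big\{t_x(\sigma)/u(x):\ \sigma\text{ is $k$-local with step }\Delta\big\}.$$

**Corollary 3.4.** *Let $x\in\mathcal O$.*

1. *If $k\ge\min(m,n)$, then $R_k(x)=1$.*
2. *If $k<\min(m,n)$, then $R_k(x)\le1000(k+1)^2\varepsilon$.*
3. *If $2k\le\min(m,n)$, then $\frac1{48}\min\{1,\varepsilon\sqrt k\}\le R_k(x)\le\min\{1,4000\,\varepsilon\sqrt k\}$.*

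*The least $k$ with $R_k(x)\ge\frac1{48}$ lies between two absolute constant multiples of $\min\{m,n,\varepsilon^{-2}\}$. For fixed $m$ and $n$, it equals $\min(m,n)$ once $\varepsilon$ is small enough.*

*Proof.* On $\mathcal O$ we have $D(x)<2d(x)$ and $d(x)/(2\varepsilon)\le u(x)\le d(x)/\varepsilon$. Pure pursuit shows that $R_k\le1$. Items 1 to 3 now follow from Lemma 2.1, Theorem 3.3, and Theorem 3.1 with $M=k+1$ or $M=2k$.

By Theorem 3.3, the least $k$ is at most $\min\{m,n,\lceil\varepsilon^{-2}\rceil\}$. By item 3, it either exceeds $\min(m,n)/2$ or is at least $(192000\,\varepsilon)^{-2}$. The last assertion follows from items 1 and 2. $\square$

**Remark 3.5.** For $k<\min(m,n)<2k$, Theorem 3.1 gives a bound independent of $\mu$, but we do not determine its optimal order in $k$.

## IV. The limit of mixing the one-pursuer values

Instead of enlarging the subgames, one might replace the minimum by a function that responds to all the pursuers at once. The resulting strategy is usually not $k$-local for small $k$, so a different argument is needed.

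**Theorem 4.1.** *There is an absolute constant $C$ with the following property. If $n\ge2$ and $m\ge3$, then every deterministic value-weighted strategy $\sigma$ with step $\Delta\le\varepsilon^2D(x)/6$ satisfies $t_x(\sigma)\le C\,D(x)$.*

Standing still guarantees the time $\min_i|x_i|-r$. On $\mathcal O$, therefore, no strategy in this class improves on standing still by more than a constant factor. The constant given by our proof is very large.

The proof uses a closing manoeuvre that works against any evader. Set $\delta=18^{-20}/10$.

**Lemma 4.2.** *Suppose the pursuers form two groups, at relative positions $y_\pm$ with $|y_\pm|\le9$. Let $n_\pm=y_\pm/|y_\pm|$, and suppose $|n_++n_-|\le\delta$. Against any sampled strategy, the pursuers can either capture or achieve $|y_\pm|\le\frac12$ within a time bounded by an absolute constant.*

*Proof.* Introduce a function $p(t)$ with $p(0)=\delta$. We use two modes. They will preserve $|n_++n_-|\le p\le\frac1{10}$, and they will never increase $|y_\pm|$.

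*Mode I* applies when $b\cdot n_+\le-\delta$ or $b\cdot n_-\le-\delta$. One group for which this holds takes $y'=-\delta n$. The other takes $y'=0$, and $p'=0$. This parallel pursuit is admissible, because $|b+\delta n|^2\le1-\delta^2$. The directions do not change, so the mode persists until the next sampling time. The sum $|y_+|+|y_-|$ falls at rate $\delta$. The total time spent in this mode before capture is thus at most $18/\delta$.

*Mode II* applies otherwise. Then $b\cdot n_\pm\le p+\delta\le2p$. Put $s_\pm=\delta|y_\pm|/9\le p$, and prescribe

$$y_\pm'=s_\pm(5p\,b-n_\pm),\qquad p'=10\delta p/9 .$$

This is admissible, since for each sign

$$|(1-5ps)b+sn|^2\le(1-5ps)+4ps+s^2\le1 .$$

We have $|n_\pm'|\le5\delta p/9$, so the inequality $|n_++n_-|\le p$ is preserved. While $p\le\frac1{10}$, we also have $(\log|y_\pm|)'\le-\delta/18$.

After a total time $(18/\delta)\log18$ in Mode II, both distances are at most $\frac12$. Up to that time $p\le18^{20}\delta=\frac1{10}$, as required. $\square$

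*Proof of Theorem 4.1.* Write $D=D(x)$. The pursuers gather, and then play in rounds. Each round starts at a sampling time from a cluster of size $\ell\in(\varepsilon D,D]$. We show that it ends, within time $C_1\ell$, in capture or in a cluster of size at most $\ell/2$. The pursuers then hold the state until the next sampling time.

This suffices. There are at most $1+\log_2(1/\varepsilon)$ rounds, and their lengths sum to at most $2C_1D$. The waiting times sum to at most $D$. Once $\ell\le\varepsilon D$, capture takes a further time at most $D$.

Rescale a round so that $\ell=1$. The step is then at most $\varepsilon/2$. We construct three possible continuations of the play, indexed by $j=1,2,3$. In continuation $j$, pursuer $j$ is at $y_+$ and all the others are at $y_-$, where

$$y_\pm=hv\pm gv^\perp .$$

Here $(v,v^\perp)$ is an orthonormal frame of a fixed plane, with $v'=\omega v^\perp$. Initially $(h,g)=(1,0)$.

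Let $w$ be the weights chosen at the latest sampling time, and put $\theta=\theta_j=2w_j-1$. At that time the evader selects the direction of

$$z=hv+\theta gv^\perp .$$

Choose $\omega=\theta g'/h$. Then $y_\pm'=(h'\mp\omega g)v+(\omega h\pm g')v^\perp$, and hence

$$y_\pm'\cdot z=hh'+\theta^2gg' . \tag{8}$$

For a small constant $\kappa>0$, first take $h'=g'=\kappa$ until $(h,g)=(2,1)$. Then take

$$hh'=\kappa\big(\tfrac1{18}-\theta^2\big),\qquad gg'=\kappa(1+\theta^2). \tag{9}$$

Stop when $h$ first reaches $\delta$ in one of the three continuations.

Under (9) we have $(h^2+g^2)'=19\kappa/9$, whatever $\theta$ is. Thus every distance $|y_i|$ is the same function of time in all three continuations. By induction over the sampling times, $\sigma$ produces the same weights in all three. Consequently $\theta_1+\theta_2+\theta_3\le-1$, and so $\sum_j\theta_j^2\ge\frac13$.

Write $h_j$ for the function $h$ in continuation $j$. Then (9) gives

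$$\Big(\sum_jh_j^2\Big)'\le2\kappa\Big(\frac16-\frac13\Big)=-\frac\kappa3 .$$

The sum starts at $12$, so stage (9) lasts at most $36/\kappa$. Throughout it, $5\le h^2+g^2\le81$.

We check admissibility. In both stages $h\ge\delta$ and $|z|\le9$, and in stage (9) we have $g\ge1$. With $\hat b=z/|z|$, it follows that $|y_\pm'|\le C_2\kappa$ and, between sampling times, $|\hat b'|\le C_2\kappa$. The constant $C_2$ depends only on $\delta$.

The right side of (8) is at least $\kappa$ in the first stage, and equals $\kappa(\frac1{18}+\theta^4)$ in the second. Thus $y_\pm'\cdot\hat b\ge\kappa/162$. Fix $\kappa$ so that $C_2\kappa\le\frac12$ and $C_2^2\kappa\le\frac1{81}$. Lemma 2.2 then applies in every continuation, whatever speeds the evader selects.

Since $\sigma$ is fixed and deterministic, the pursuers can follow a continuation in which $h$ reaches $\delta$ first. At that moment $|y_\pm|\le9$ and $|n_++n_-|\le2\delta/\sqrt5\le\delta$. They apply Lemma 4.2 and then gather. This completes the round. $\square$

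The third pursuer is necessary.

**Theorem 4.3.** *Let $m=2$ and $0<T<(d(x)-r)/\varepsilon$. For every sufficiently small $\Delta$ there is a value-weighted strategy with $t_x(\sigma)\ge T$.*

*Proof.* Choose $h_0<d(x)$ and $\varepsilon_1>\varepsilon$ so that $h(t)=h_0-\varepsilon_1t>r$ on $[0,T]$. While both distances exceed $h$, the evader moves at full speed with weights in the ratio

$$w_1:w_2=\sqrt{|y_2|^2-h^2}:\sqrt{|y_1|^2-h^2}.$$

Otherwise it stands still. These weights depend only on $t$, $u_1$ and $u_2$.

Let $z$ be the point of the segment $[y_1,y_2]$ nearest to the origin, and put $v=z/|z|$. We claim that $w_1y_1+w_2y_2-z\to0$ as $d(y)-h\downarrow0$, uniformly for bounded $y$ and $t\in[0,T]$.

By compactness it suffices to examine a limit of states and weights, at which $|z|=h>0$. If $y_1=y_2$, any weights give $z$. Otherwise the two square roots are not both zero, and the limiting weights obey the same formula. If $z$ is an endpoint of the segment, the other endpoint has weight zero. If $z$ is interior, then $\sqrt{|y_i|^2-h^2}=|y_i-z|$, and again the weighted average is $z$. This proves the claim.

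The claim and the uniform continuity of $v$ give a number $\eta\in(0,d(x)-h_0)$ with the following property. For small $\Delta$, as long as $d(y)>h$, we have $v\cdot b-1>-\varepsilon_1$ whenever $d(y)-h\le\eta$. By (7), $d(y)-h$ is increasing at such times, so it never falls below $\eta$. Thus $d(y)>r$ on $[0,T]$. $\square$

## V. Examples

**Test 1.** Consider five pursuers in the plane, as in the first test of [3], with $x\in\mathcal O$. The lower envelope gives the exact value. Yet, by Corollary 3.4, no rule for switching among the five one-pursuer feedbacks secures more than $O(1-\mu)$ of it under fine sampling. The rule of Theorem 3.3(b), which reacts to two pursuers at a time, secures asymptotically all of it. With three or more pursuers in $\mathbb R^3$, reacting to pairs fails in turn, and triples suffice.

On the line, $\min(m,n)=1$. Among the games (1) with $m\ge2$, the line is therefore the only case in which switching among one-pursuer feedbacks secures a fraction of the value on $\mathcal O$ that is bounded below as $\mu\to1$.

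**Test 2.** Replace the lower envelope by the soft minimum $-c^{-1}\log\sum_i\exp(-cu_i)$, with $c>0$. Alternatively, let the evader follow the inverse-square repulsion $\sum_iy_i/|y_i|^2$, which is used in [8] together with a wall term. Both strategies are value-weighted. If $n\ge2$ and $m\ge3$, Theorem 4.1 shows that under fine sampling they secure only $O(1-\mu)$ of the value on $\mathcal O$. This remains true however $c$ is tuned, even if it is adapted during play to the observed distances.
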